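\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\LB}{L_{\mathrm{B}}}
\newcommand{\RB}{R_{\mathrm{B}}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Characterizing the eigenvalue region of directed bearing Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which complex numbers are eigenvalues of directed bearing Laplacians. We first show that every eigenvalue satisfies $|\lambda|-\re\lambda\le\rho/2$, where $\rho$ is the spectral radius of the graph. For out-degrees at most $\Delta$, with $\Delta\ge2$, the spectrum lies in a region bounded by a parabola and a circle, whose leftmost point is $-\Delta/4$. We then prove that this region is sharp in dimension $d\ge3$, and in the plane for even $\Delta$: each interior point is an eigenvalue of a bearing equivalent formation in general position, obtained by adding one edge to an acyclic graph. For odd $\Delta$ in the plane the region is strictly smaller, and we characterize it by a finite-dimensional maximization. Finally, for $n$ agents of out-degree at least $\delta\ge2$, with $n\ge2\delta+2$, the largest possible number of unstable eigenvalues lies between $n-\delta-2$ and $n+(d-1)n/(\delta+1)$.
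\end{abstract}

\section{Introduction}

Bearing-based formation control steers a group of agents to a shape specified by inter-agent directions. For undirected graphs it is well understood through bearing rigidity theory \citep{ZZ16}. The basic linear control law is $\dot x=-\LB x$, where the bearing Laplacian $\LB$ is a graph Laplacian weighted by projection matrices. For undirected graphs $\LB$ is positive semi-definite, and the law is always stable.

For directed graphs, \citet{ZZ15} conjectured that the eigenvalues of $\LB$ still have nonnegative real parts. This was disproved by \citet{KT19}. The paper \citet{SZZ23} showed that the spectrum is real and nonnegative for acyclic graphs, and that instability can occur even for \emph{bearing equivalent} formations, whose equilibria are only the translations and scalings of the target. Their example is mild: it has a single unstable eigenvalue, equal to $-0.0559$. This suggests asking how far the conjecture is from being true. \emph{Which complex numbers are eigenvalues of directed bearing Laplacians, and how many eigenvalues of one formation can be unstable?}

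For scalar weights the first question is classical. It was studied for stochastic matrices by \citet{DD46} and \citet{K51}, and for directed Laplacians by \citet{AC05} and \citet{C26}. Those results rely on sign patterns that $\LB$ does not have. For matrix weights, the block Gershgorin theorem \citep{FV62} gives $\re\lambda\ge-\Delta$ for out-degrees at most $\Delta$, and \citet{N26} give stability criteria for grounded Laplacians under dominance or balance assumptions. To our knowledge, neither question has been considered for bearing Laplacians. We obtain the following answers.
\begin{itemize}
\item The spectrum lies inside a parabola that depends only on the spectral radius of the graph. For acyclic graphs the parabola collapses to the nonnegative real axis (Theorem~\ref{thm:bound}).
\item For every dimension $d\ge2$ and out-degree bound $\Delta\ge2$, with the number of agents unrestricted, we determine the set of eigenvalues up to its boundary. For formations in general position we determine it exactly when $\Delta\ge d$ (Theorems~\ref{thm:region} and~\ref{thm:odd}). The supremum of the growth rates is $\Delta/4$, except for odd $\Delta$ in the plane, where it is smaller. Imposing bearing equivalence does not lower it.
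\item When the minimum out-degree is large compared with $d$ and small compared with the number of agents, the largest number of unstable eigenvalues is asymptotically one per agent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:notion} defines the eigenvalue region and derives the outer bound. Section~\ref{sec:region} constructs formations with a prescribed eigenvalue and characterizes the region. Section~\ref{sec:count} counts unstable eigenvalues and gives examples, and Section~\ref{sec:con} contains concluding remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Throughout, $d\ge2$ and $e_1,\dots,e_d$ is the standard basis of $\R^d$. We write $\|\cdot\|$ for the Euclidean norm, $x^\T$ for the transpose, $x^*$ for the conjugate transpose, $\mathbf 1$ for the all-ones vector, and $\Omega^\circ$ for the interior of $\Omega\subseteq\C$. For a unit vector $g\in\R^d$, let $P_g=I-gg^\T$. Eigenvalues are counted with algebraic multiplicity. An eigenvalue of $\LB$ is \emph{unstable} if its real part is negative.

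\subsection{Preliminaries on graph theory}
Let $\G$ be a directed graph on $n$ vertices (agents) with edge set $\E$, without loops or repeated edges. Agent $i$ \emph{sees} agent $j$ if $(i,j)\in\E$. The agents seen by $i$ form the set $\N_i$, and $|\N_i|$ is the out-degree of $i$. The adjacency matrix $A$ has $A_{ij}=1$ for $(i,j)\in\E$ and zeros elsewhere. Its spectral radius $\rho$ is at most the largest out-degree, and $\rho=0$ exactly when $\G$ is acyclic.

\subsection{Preliminaries on bearing equivalence}
A \emph{formation} $\G(p)$ assigns to each agent a point $p_i\in\R^d$, with $p_i\ne p_j$ whenever $(i,j)\in\E$. It is in \emph{general position} if every set of at most $d+1$ agents is affinely independent. Put
\[
g_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad P_{ij}=P_{g_{ij}},\qquad D_i=\sum_{j\in\N_i}P_{ij}.
\]
The matrix $D_i$ is symmetric with spectrum in $[0,|\N_i|]$. It is positive definite if $i$ has two non-parallel out-going edges. The \emph{bearing Laplacian} $\LB\in\R^{dn\times dn}$ is defined by
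\[
(\LB x)_i=\sum_{j\in\N_i}P_{ij}(x_i-x_j).
\]
The null space of the bearing rigidity matrix $\RB$ consists of all $x$ with $P_{ij}(x_i-x_j)=0$ on every edge. Hence
\begin{equation}\label{eq:chain}
\mathrm{span}\{\mathbf 1\otimes I_d,\,p\}\subseteq\Null(\RB)\subseteq\Null(\LB).
\end{equation}

\begin{definition}[\citealp{SZZ23}]
A formation is \emph{bearing equivalent} if the three spaces in \eqref{eq:chain} coincide.
\end{definition}

\begin{lemma}\label{lem:equiv}
Let $\G(p)$ be in general position and let $2\le k\le n$. Suppose that $\N_i=\{1,\dots,k\}\setminus\{i\}$ for $2\le i\le k$, and that each agent $i>k$ sees at least two agents and sees only agents of smaller index. Then $\G(p)$ is bearing equivalent, whatever the set $\N_1$ is.
\end{lemma}

\begin{proof}
Let $\LB x=0$, and consider the $k$ vectors $f_i=\sum_{j\le k,\,j\ne i}P_{ij}(x_i-x_j)$, $i\le k$. They sum to zero and $f_2=\dots=f_k=0$, so $f_1=0$. Thus
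\[
\sum_{i<j\le k}\|P_{ij}(x_i-x_j)\|^2=\sum_{i\le k}x_i^\T f_i=0.
\]
After subtracting a translation and a scaling we have $x_1=x_2=0$. For $3\le i\le k$, the vector $x_i$ is parallel to both $p_i-p_1$ and $p_i-p_2$, so it vanishes. For $i>k$, induction gives $D_ix_i=0$, and therefore $x_i=0$.
\end{proof}

The case $k=2$, $\N_1=\emptyset$ is that of leader-first-follower (LFF) graphs \citep{T19}, and is Theorem~3 of \citet{SZZ23}. When $k=2$ and $|\N_1|=1$ we speak of a \emph{closed LFF graph}. It is an acyclic LFF graph in which the leader has been given one out-going edge.

\subsection{A useful matrix result}
\begin{lemma}\label{lem:weyl}
Let $M$ be a real square matrix and $\{q_l\}$ a real orthonormal basis. The moduli of the eigenvalues of $M$ sum to at most $\sum_l\|q_l^\T M\|$.
\end{lemma}

\begin{proof}
By \citet{W49}, their sum is at most the sum of the singular values of $M$. The latter is a norm, and the claim is the triangle inequality for $M=\sum_lq_l(q_l^\T M)$.
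\end{proof}

\section{Notion of eigenvalue region}\label{sec:notion}

\begin{definition}[Eigenvalue region]
For an integer $\Delta\ge2$, the set $\Sigma_{d,\Delta}$ consists of all eigenvalues of bearing Laplacians of formations in general position in $\R^d$, with any number of agents and with out-degrees at most $\Delta$.
\end{definition}

By continuity, the eigenvalues of such formations that are not in general position lie in the closure of $\Sigma_{d,\Delta}$. We will compare $\Sigma_{d,\Delta}$ with the compact set
\[
\Omega_\Delta=\{\lambda\in\C:\psi(\lambda)\le0\},\qquad
\psi(\lambda)=\min_{0\le s\le\Delta}\big(|\lambda-s|^2-\Delta s\big).
\]
The minimum is attained at the point of $[0,\Delta]$ nearest to $\re\lambda+\Delta/2$. So $\Omega_\Delta$ is described by
\begin{equation}\label{eq:shape}
\begin{cases}
(\im\lambda)^2\le\Delta\,(\re\lambda+\Delta/4) &\text{if }\re\lambda\le\Delta/2,\\
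|\lambda-\Delta|\le\Delta &\text{if }\re\lambda\ge\Delta/2.
\end{cases}
\end{equation}
This is the Gershgorin disc of a scalar Laplacian together with a parabolic cap, which crosses the imaginary axis at $\pm\mathrm i\Delta/2$ and ends at $-\Delta/4$. The function $\psi$ is convex, being a partial minimum of a jointly convex function, and $\psi(0)<0$. Hence $\Omega_\Delta^\circ=\{\psi<0\}$.

\subsection{A useful bound for $\LB$}

The next proof uses a weighted quadratic form, a standard device in directed consensus (see, e.g., \citealp{N26}).

\begin{theorem}\label{thm:bound}
Let $\lambda$ be an eigenvalue of $\LB$ for a formation with out-degrees at most $\Delta$. Then $|\lambda-s|^2\le\rho s$ for some $s\in[0,\Delta]$. In particular, $\lambda\in\Omega_\Delta$ and
\[
|\lambda|-\re\lambda\le\rho/2,\qquad \re\lambda\ge-\rho/4 .
\]
\end{theorem}

\begin{proof}
For $r>\rho$, the vector $\pi^\T=\mathbf 1^\T\sum_{l\ge0}(A/r)^l$ is positive and satisfies $\pi^\T A\le r\pi^\T$ entrywise. Take an eigenvector $x$ with $\sum_i\pi_i\|x_i\|^2=1$, and put
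\[
s=\sum_{(i,j)\in\E}\pi_i\|P_{ij}x_i\|^2\in[0,\Delta].
\]
Then $\lambda=\sum_i\pi_ix_i^*(\LB x)_i=s-\sum_{(i,j)\in\E}\pi_i(P_{ij}x_i)^*x_j$. By the Cauchy--Schwarz inequality,
\[
|\lambda-s|^2\le s\sum_{(i,j)\in\E}\pi_i\|x_j\|^2\le rs .
\]
Letting $r\downarrow\rho$ along a sequence on which $s$ converges proves the first claim. Since $\rho\le\Delta$, we get $\lambda\in\Omega_\Delta$. If $s=0$ then $\lambda=0$. Otherwise, divide
\[
2s|\lambda|\le|\lambda|^2+s^2\le s(2\re\lambda+\rho)
\]
by $2s$. The last bound follows from $|\lambda|\ge-\re\lambda$.
\end{proof}

For $\rho=0$ this recovers the real nonnegative spectrum of acyclic graphs \citep[Proposition~1]{SZZ23}.

\section{Eigenvalue region in directed graphs of bounded out-degree}\label{sec:region}

In this section we prove converses of Theorem~\ref{thm:bound}. The difficulty is that the bearings around a cycle cannot be chosen independently, as they must come from actual positions. We therefore build a tree, where bearings are free, and close it with one feedback edge.

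\subsection{Growing formations with a prescribed eigenvalue}

\begin{definition}[Amplifier]\label{def:amp}
An \emph{amplifier of degree $k\ge2$} for $\lambda\in\C$ consists of unit vectors $u$, $g_1,\dots,g_k$, $v_1,\dots,v_k$ in $\R^d$ such that $\lambda$ is not an eigenvalue of $D=\sum_jP_{g_j}$ and
\[
u^\T(D-\lambda I)^{-1}P_{g_j}=c_jv_j^\T,\qquad j=1,\dots,k,
\]
for nonzero scalars $c_j$ with $\gamma:=\sum_j|c_j|>1$.
\end{definition}

This is a condition on a single agent. It turns out to be enough.

\begin{proposition}\label{prop:grow}
Let $k\ge2$. Suppose that $\lambda\in[0,2]$ or that $\lambda$ has an amplifier of degree $k$. Then $\lambda$ is an eigenvalue of $\LB$ for a formation in general position in $\R^d$ over a closed LFF graph with out-degrees at most $k$. This formation is bearing equivalent.
\end{proposition}

\begin{proof}
The last claim is Lemma~\ref{lem:equiv}. The triangle with edges $(1,2),(2,1),(3,1),(3,2)$ has $0$, $2$ and $1\pm\cos\alpha$ among its eigenvalues, where $\alpha$ is the angle at agent $3$. This covers $[0,2]$.

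From now on $\lambda\notin[0,2]$. Put $\omega=2/(2-\lambda)$. Let $\F=\R$ if $\lambda$ is real, and $\F=\C$ otherwise. In the second case $\omega\notin\R$. Smoothness and derivatives are always meant in the real sense.

A \emph{labelled tree} is a finite rooted tree in which each edge, directed from a parent $i$ to a child $j$, carries a unit vector $g_{ij}\in\R^d$. Define $y_i=e_1$ at the leaves, and
\[
y_i=\Big(\sum_jP_{g_{ij}}-\lambda I\Big)^{-1}\sum_jP_{g_{ij}}y_j
\]
at the other vertices, where $j$ runs over the children of $i$. The value $y$ at the root is the \emph{response} of the tree. The \emph{join along $g$} of two trees attaches their roots to a new root by two edges labelled $g$. If their responses are $y$ and $y'$, the join has response $\frac{\omega}{2}P_g(y+y')$. The \emph{relay along $g$} is the join of two copies of one tree, and it maps $y$ to $\omega P_gy$.

\medskip\noindent\emph{Step 1: trees with a small prescribed response.}
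We claim that there is $r>0$, depending only on $\lambda$, with the following property. For each unit vector $v\in\R^d$ there is a tree $T(v,z)$ of fixed shape, with labels depending smoothly on $z\in\F$, $|z|<r$, whose response satisfies $v^\T y=z$. We call it a \emph{terminal}.

Let $f=(e_1-e_2)/\sqrt2$ and $f'=(e_1+e_2)/\sqrt2$. Starting from a single leaf, two relays along $f$ give the response $\omega^2f'/\sqrt2$. Choose a unit vector $w\perp v$ with $w^\T f'\ge0$. For any unit vectors $q,q'$ there is a unit vector $g$ with $P_gq=(q^\T q')q'$: take $g\perp q'$ in a plane containing $q$ and $q'$. Two more relays can therefore turn $f'$ first to the bisector of $f'$ and $w$, and then to $w$. Each turn is by at most $\pi/4$, so the response becomes $\omega^4cw$ with $c\ge1/(2\sqrt2)$.

A fifth relay, along $v\cos\tau-w\sin\tau$, gives $v^\T y=\omega^5t$ with $t=c\sin\tau\cos\tau$. Since $c/2>1/6$, we can take $\tau$ to be a smooth function of $t\in(-1/6,1/6)$. Build a second such tree with parameter $t'$, apply to it one more relay along $w$, and join the two trees along $w$. As $v^\T P_w=v^\T$, the result satisfies
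\[
v^\T y=\tfrac12\,\omega^6(t+\omega t').
\]
If $\F=\C$, the right side is a real-linear bijection from $\R^2$ to $\C$. If $\F=\R$, set $t'=0$. This proves the claim.

\medskip\noindent\emph{Step 2: amplification.}
An orthogonal transformation maps an amplifier to an amplifier with the same $c_j$, so $u$ can be prescribed. Build a complete $k$-ary tree of depth $N$ with marked vertices as follows. The root has mark $e_1$. At a vertex with mark $u$, take the amplifier with this $u$, label the edges by $g_j$, and give the children the marks $v_j$. At this vertex $u^\T y=\sum_jc_jv_j^\T y_j$, whatever the values $y_j$ are.

On top of this tree apply relays along $e_3,\dots,e_d$ (none if $d=2$). Then replace each leaf $\ell$, with mark $v_\ell$, by a terminal $T(v_\ell,z_\ell)$ with its own parameter. The response of the whole tree satisfies
\[
e_1^\T y=\sum_\ell C_\ell z_\ell,\qquad C_\ell\in\F\setminus\{0\},\qquad \sum_\ell|C_\ell|=|\omega|^{d-2}\gamma^N,
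\]
where the $C_\ell$ do not depend on $z=(z_\ell)$. Put
\[
z_\ell^0=\frac{(1-\lambda)^2}{|\omega|^{d-2}\gamma^N}\,\frac{\overline{C_\ell}}{|C_\ell|},
\qquad\text{so that}\qquad \sum_\ell C_\ell z_\ell^0=(1-\lambda)^2 .
\]
Since $\gamma>1$, we can fix $N$ so large that $|z_\ell^0|<r$ and there are at least $d+2$ terminals.

\medskip\noindent\emph{Step 3: positions.}
Add a leader $a$, who sees the root, and a first follower $b$, who sees $a$. Let every leaf see $a$ and $b$. This is a closed LFF graph with out-degrees at most $k$.

Let $H$ be the hyperplane through the origin orthogonal to $e_1$. Place $a$ at $0$, $b$ at $-e_2$, and the root at $Re_2$. For $z=z^0$, place each further non-leaf vertex $j$, with parent $i$, at $p_i+g_{ij}$ or $p_i+2g_{ij}$. Choose between the two so that no parent of leaves lies in $H$. This is possible because the edge entering such a vertex has label $f\notin H$. Place each leaf where the line through its parent with direction $f$ meets $H$. Changing $R$ translates the tree along $e_2$, so for large $R$ no leaf coincides with $a$ or $b$.

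Adjacent agents now have distinct positions, and the tree edges are parallel to their labels. Keeping the same choices for $z$ near $z^0$ gives a smooth family of formations $\G(p(z))$. The parameter $z_\ell$ moves only agents of terminal $\ell$.

\medskip\noindent\emph{Step 4: the characteristic polynomial.}
Let $\Phi(p)=\det(\LB(p)-\lambda I)\in\F$, and consider $p=p(z)$. Deleting the block row and column of $a$ from $\LB-\lambda I$ leaves a block triangular matrix with diagonal blocks $D_i-\lambda I$. These are invertible, either by Definition~\ref{def:amp} or because $|\N_i|\le2$ and $\lambda\notin[0,2]$. So the equations $(\LB x)_i=\lambda x_i$, $i\ne a$, determine $x$ from $x_a$. Write $Mx_a$ for the value at the root. By the Schur complement formula, $\Phi(p(z))$ is a smooth nonvanishing multiple of
\[
\det(P_{e_2}-\lambda I-P_{e_2}M)=\det(P_{e_2}-\lambda I)\,\det\Big(I-\frac{P_{e_2}M}{1-\lambda}\Big).
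\]
Owing to the joins along $e_3,\dots,e_d$, the range of $P_{e_2}M$ lies in the span of $e_1$. The last determinant therefore equals $1-e_1^\T Me_1/(1-\lambda)$.

Take $x_a=e_1$. Then $x_b=e_1/(1-\lambda)$. Both edges leaving a leaf lie in $H$, so their projections fix $e_1$, and the value at the leaf is $(x_a+x_b)/(2-\lambda)=e_1/(1-\lambda)$. Hence $Me_1=y/(1-\lambda)$, and
\begin{equation}\label{eq:det}
\Phi(p(z))=K(z)\Big((1-\lambda)^2-\sum_\ell C_\ell z_\ell\Big)
\end{equation}
with $K$ smooth and nonvanishing. In particular $\Phi(p(z^0))=0$.

\medskip\noindent\emph{Step 5: general position.}
Differentiating \eqref{eq:det} in $z_\ell$ shows that the derivative of $\Phi$ with respect to the positions of terminal $\ell$ maps onto $\F$ at $p(z^0)$. This remains true, for all $\ell$, on an open neighborhood $U$ of $p(z^0)$. Let $Z=\{p\in U:\Phi(p)=0\}$, which is nonempty.

Let $S$ be a set of at most $d+1$ agents. Some terminal is disjoint from $S$. By the implicit function theorem, at any point of $Z$, every small displacement of $S$ can be compensated by a small displacement of that terminal so as to remain in $Z$. The configurations in which $S$ is affinely independent therefore form a relatively open and dense subset of $Z$. There are finitely many sets $S$, so $Z$ contains a configuration in general position.
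\end{proof}

\subsection{Conditions for being an eigenvalue}

We can now state the main result.

\begin{theorem}\label{thm:region}
Let $\Delta\ge2$, and suppose that $d\ge3$ or that $\Delta$ is even.
\begin{enumerate}
\item There holds $\Omega_\Delta^\circ\subseteq\Sigma_{d,\Delta}\subseteq\Omega_\Delta$. Every point of $\Omega_\Delta^\circ$ is attained by a bearing equivalent formation in general position over a closed LFF graph with out-degrees at most $\Delta$.
\item If moreover $\Delta\ge d$, then $\Sigma_{d,\Delta}=\Omega_\Delta^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The second inclusion is Theorem~\ref{thm:bound}. For the first, let $\lambda\in\Omega_\Delta^\circ\setminus[0,2]$. By Proposition~\ref{prop:grow}, it suffices to find an amplifier of degree at most $\Delta$.

Fix a unit vector $u$, and unit vectors $w_1,\dots,w_\Delta\perp u$ with zero sum. These exist by the hypothesis: use opposite pairs if $\Delta$ is even, and a regular polygon otherwise. For $\theta\in(0,\pi/2)$ put
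\[
g_j=w_j\cos\theta-u\sin\theta,\qquad v_j=u\cos\theta+w_j\sin\theta,\qquad s=\Delta\cos^2\theta .
\]
Then $P_{g_j}u=v_j\cos\theta$ and $Du=su$. On $u^\perp$ we have $D=\Delta I-(s/\Delta)\sum_jw_jw_j^\T$. So if $\lambda\ne\Delta$, then $\lambda$ is an eigenvalue of $D$ for only finitely many $s$. For all other $s$,
\[
c_j=\frac{\cos\theta}{s-\lambda},\qquad \gamma=\frac{\sqrt{\Delta s}}{|s-\lambda|}.
\]
Since $\psi(\lambda)<0$, the inequality $|s-\lambda|^2<\Delta s$ holds on an open subinterval of $(0,\Delta)$, and we obtain an amplifier. In the remaining case $\lambda=\Delta\ge3$, take $\Delta-1$ equal vectors $g_j\perp u$ and $v_j=u$. Then $c_j=-1$ and $\gamma=\Delta-1>1$.

(2) Suppose that $\psi(\lambda)=0$ and $\LB x=\lambda x$ with $\max_i\|x_i\|=1$. Let $S=\{i:\|x_i\|=1\}$. For $i\in S$ put $s=\sum_{j\in\N_i}\|P_{ij}x_i\|^2\in[0,\Delta]$. Then $\lambda=s-\sum_{j\in\N_i}(P_{ij}x_i)^*P_{ij}x_j$, so
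\[
|\lambda-s|^2\le s\sum_{j\in\N_i}\|P_{ij}x_j\|^2\le\Delta s .
\]
As $\psi(\lambda)=0$, equality holds throughout. Also $s>0$, because $\lambda\ne0$. Thus $i$ sees exactly $\Delta$ agents $j$, and each satisfies $\|P_{ij}x_j\|=1$. This means that $j\in S$ and $g_{ij}^\T x_j=0$.

By counting edges, some $j\in S$ is seen by at least $\Delta$ agents of $S$. The real or the imaginary part of $x_j$ is nonzero, and these agents lie on the hyperplane through $p_j$ orthogonal to it. This hyperplane contains at least $\Delta+1\ge d+1$ agents, which contradicts general position.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:region}, the supremum of the exponential growth rates of $\dot x=-\LB x$ is thus exactly $\Delta/4$. It is approached by giving one edge to the leader of a stable acyclic formation, a change that leaves the set of equilibria intact.

\subsection{Planar formations with an odd out-degree bound}

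In the plane, an odd number of vectors $w_j$ cannot sum to zero, and this affects the region. For $\lambda\in\C\setminus[0,\Delta]$ define
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=\max\ \sum_{j=1}^k\Big|u^\T\Big(\sum_{l=1}^kv_lv_l^\T-\lambda I\Big)^{-1}v_j\Big|,
\end{equation}
where the maximum is over $1\le k\le\Delta$ and unit vectors $u,v_1,\dots,v_k\in\R^2$. By compactness, $\Gamma$ is continuous. In the plane we write $P_{ij}=v_{ij}v_{ij}^\T$, where $v_{ij}$ is a unit normal of the edge.

\begin{theorem}\label{thm:odd}
For odd $\Delta\ge3$,
\[
\Sigma_{2,\Delta}=[0,\Delta]\cup\{\lambda:\Gamma(\lambda)>1\},
\]
and each point of this set is attained over a closed LFF graph. Moreover, $\Omega_{\Delta-1}^\circ\subseteq\Sigma_{2,\Delta}\subseteq\Omega_\Delta$, and $\inf\{\re\lambda:\lambda\in\Sigma_{2,\Delta}\}>-\Delta/4$.
\end{theorem}

\begin{proof}
The two inclusions follow from Theorems~\ref{thm:bound} and~\ref{thm:region}. The set $\Omega_{\Delta-1}^\circ$ contains $[0,\Delta]$ and the disc $|\lambda-1|\le1$. At the nonreal points of this disc, the choice $u=v_1=v_2$ gives $\Gamma(\lambda)\ge2/|2-\lambda|>1$. To prove the formula we may therefore assume $\lambda\notin[0,\Delta]$ and $|\lambda-1|>1$. Every choice with $k=1$ in \eqref{eq:Gamma} then has value less than $1$.

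Suppose $\Gamma(\lambda)>1$. Each term of the sum in \eqref{eq:Gamma} is the modulus of a nonzero linear form in $u$. After a slight rotation of $u$, a maximizing choice has all terms nonzero and still has value above $1$. With $g_j\perp v_j$ it is an amplifier, and Proposition~\ref{prop:grow} applies.

Conversely, suppose that $\Gamma(\lambda)\le1$ and that $x$ is an eigenvector for $\lambda$ of a formation in general position. Scale $x$ so that the maximum of $|u^\T x_i|$, over agents $i$ and real unit vectors $u$, equals $1$. Let $S$ be the set of agents at which it is attained. For a maximizing pair $(i,u)$ we have
\begin{equation}\label{eq:tri}
u^\T x_i=\sum_{j\in\N_i}c_j(u)\,v_{ij}^\T x_j,\qquad c_j(u)=u^\T(D_i-\lambda I)^{-1}v_{ij}.
\end{equation}
Thus $1\le\sum_j|c_j(u)|\le\Gamma(\lambda)\le1$. In particular $|\N_i|\ge2$.

No $c_j(u)$ vanishes. To see this, choose unimodular $\sigma_j$ with $\sigma_jc_j(u)=|c_j(u)|$. The real linear form $\re\sum_j\sigma_jc_j(\cdot)$ attains its maximum over the unit circle at $u$, so it vanishes on $u^\perp$. If $c_j(u)=0$, then $\sigma_j$ is arbitrary, and so $c_j$ vanishes on $u^\perp$ too. This is impossible, as $c_j$ is a nonzero form.

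Equality in \eqref{eq:tri} now forces $|v_{ij}^\T x_j|=1$ for all $j\in\N_i$. So every agent of $S$ sees at least two agents of $S$, and some $i\in S$ is seen by two agents of $S$. For this $i$, the real quadratic form $|u^\T x_i|^2$ is maximal at the normals of two edges, which are non-parallel by general position. It is therefore constant on the unit circle. With $u=(\cos\theta,\sin\theta)^\T$, this means that $u^\T x_i=\zeta e^{\pm\mathrm i\theta}$ for a fixed sign and some $|\zeta|=1$.

Every $u$ is now maximizing. By the equality case of the triangle inequality in \eqref{eq:tri}, each ratio $c_j(u)\,v_{ij}^\T x_j/(u^\T x_i)$ is real for all $\theta$. This ratio has the form $\alpha+\beta e^{\mp2\mathrm i\theta}$, so $\beta=0$. Hence $(D_i-\lambda I)^{-1}v_{ij}$ is a multiple of $x_i$ for every $j\in\N_i$. All out-going edges of $i$ are then parallel, a contradiction. This proves the formula.

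For the last claim, note that $-\Delta/4$ is the only point of the compact set $\Omega_\Delta$ with that real part. By continuity of $\Gamma$, it suffices to show $\Gamma(-\Delta/4)<1$. Let $D=\sum_jv_jv_j^\T$ and $z=(D+\frac\Delta4I)^{-1}u$. Then
\[
\|z\|\ge u^\T z=z^\T Dz+\tfrac\Delta4\|z\|^2\ge\|z\|\sqrt{\Delta\,z^\T Dz}\ge\|z\|\sum_j|v_j^\T z| .
\]
So the value in \eqref{eq:Gamma} is at most $1$. Equality would require that $z$ is parallel to $u$, that $k=\Delta$, and that $|v_j^\T u|=1/2$ for all $j$. Then $u$ is an eigenvector of $D$, and $\sum_j(v_j^\T u)(v_j^\T w)=0$ for a unit vector $w\perp u$. This sum has an odd number of terms, each equal to $\pm\sqrt3/4$, which is impossible.
\end{proof}

\section{Unstable eigenvalues in directed graphs containing cycles}\label{sec:count}

In this section we turn from the location of the unstable eigenvalues to their number.

\subsection{Number of unstable eigenvalues}

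\begin{theorem}\label{thm:upper}
Consider a formation of $n$ agents in $\R^d$ with all out-degrees at least $\delta\ge1$. The number of eigenvalues of $\LB$ with $\re\lambda\le0$ is at most
\[
\frac{\delta+d}{\delta+1}\,n=n+\frac{(d-1)n}{\delta+1}.
\]
\end{theorem}

\begin{proof}
Put $c=(\delta+1)/2$. Take an orthonormal basis of $\R^{dn}$ in which each vector is supported on one block $i$, where it is an eigenvector of $D_i$. If $q$ is such a vector, with block $q_i$ and eigenvalue $\mu$, then
\[
\|q^\T(\LB-cI)\|^2=(\mu-c)^2+\sum_{j\in\N_i}\|P_{ij}q_i\|^2=(\mu-c)^2+\mu .
\]
The $dn$ numbers $\mu$ sum to the trace of $\LB$. Lemma~\ref{lem:weyl}, applied to $\LB-cI$, therefore gives
\begin{equation}\label{eq:sum}
\sum_\lambda\big(|\lambda-c|+c-\re\lambda\big)\le\sum_\mu\Big(\sqrt{(\mu-c)^2+\mu}+c-\mu\Big).
\end{equation}
The radicand equals both $c^2-\mu(\delta-\mu)$ and $(\mu-c+1)^2-(\mu-\delta)$. We use the first expression for $\mu\le\delta$ and the second for $\mu\ge\delta$. Each term on the right of \eqref{eq:sum} is then at most $1+\max(\delta-\mu,0)$.

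For any set $J\subseteq\N_i$ of size $\delta$ we have $\delta I-D_i\preceq\sum_{j\in J}g_{ij}g_{ij}^\T$. The latter matrix is positive semi-definite with trace $\delta$, so the positive eigenvalues of $\delta I-D_i$ sum to at most $\delta$. The right side of \eqref{eq:sum} is thus at most $n(d+\delta)$. On the left, every term is nonnegative, and each eigenvalue with $\re\lambda\le0$ contributes at least $2c=\delta+1$.
\end{proof}

Equality holds for a disjoint union of complete graphs, each on $\delta+1$ collinear agents, since each has $\delta+d$ zero eigenvalues. The next result shows that the leading term $n$ is also approached by strictly unstable eigenvalues of bearing equivalent formations. Its proof uses widely separated scales, in the spirit of \citet{FF58}.

\begin{theorem}\label{thm:lower}
Let $\delta\ge2$ and $n\ge2\delta+2$. There is a bearing equivalent formation of $n$ agents in general position in $\R^d$, with all out-degrees at least $\delta$, that has at least $n-\delta-2$ unstable eigenvalues.
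\end{theorem}

\begin{proof}
Let $m=n-\delta-2\ge\delta$. The agents $a,b_1,\dots,b_\delta$ all see each other. Each of the agents $1,\dots,m$ sees $b_1,\dots,b_\delta$. A last agent $o$ sees $1,\dots,m$, and $a$ also sees $o$. By Lemma~\ref{lem:equiv} with $k=\delta+1$, every formation in general position over this graph is bearing equivalent.

It suffices to find planar positions giving $m$ distinct negative eigenvalues. Indeed, the eigenvectors survive when the plane is embedded in $\R^d$, and a small perturbation to general position leaves at least $m$ eigenvalues unstable.

Choose distinct $\beta_1,\dots,\beta_\delta\in(-1,1)$ with zero sum. Put $p_{b_l}=\beta_le_2$, $p_a=-e_2$ and $p_o=e_2$. For a large $R$ and $1\le i\le m$, put
\[
\epsilon_i=R^{-i},\qquad
g_i=\tfrac1{\sqrt2}\big(1,(-1)^{i+1}\big)^\T,\qquad
h_i=\tfrac1{\sqrt2}\big((-1)^i,1\big)^\T,\qquad
p_i=g_i/\epsilon_i .
\]
For $s>0$ define
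\[
X_i=(D_i+sI)^{-1}e_1,\qquad X_o=(D_o+sI)^{-1}\Big(e_1+\sum_{i=1}^mP_{oi}X_i\Big),
\]
and set $x_{b_l}=e_1$, $x_a=(1+s)e_1$, $x_i=e_1-sX_i$ and $x_o=e_1-sX_o$. Substitution shows that $\LB x=-sx$ holds in every block row other than that of $a$. In that row it holds if and only if
\[
\varphi(s):=\delta+2+s+e_1^\T X_o=0 .
\]
We show that the continuous function $\varphi$ has $m$ positive zeros.

For $|\beta|\le1$, the line through $p_i$ and $\beta e_2$ has unit normal $h_i+\beta\epsilon_ig_i/\sqrt2+O(\epsilon_i^2)$. Let $\kappa=\frac12\sum_l\beta_l^2>0$. Since $\sum_l\beta_l=0$, in the basis $(g_i,h_i)$ we have
\[
D_i=\begin{bmatrix}\kappa\epsilon_i^2+O(\epsilon_i^3)&O(\epsilon_i^2)\\ O(\epsilon_i^2)&\delta+O(\epsilon_i^2)\end{bmatrix}.
\]
Hence, uniformly for $0<s\le1$,
\[
X_i=\frac{1+O(\epsilon_i)}{\sqrt2\,(\kappa\epsilon_i^2+s)}\,g_i+O(1),\qquad
P_{oi}X_i=\frac{\epsilon_i\,\big(h_i+O(\epsilon_i)\big)}{2(\kappa\epsilon_i^2+s)}+O(1).
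\]
Fix $j\in\{1,\dots,m\}$, take $s=\epsilon_j^2$, and let $R\to\infty$. Then $\epsilon_jP_{oi}X_i$ tends to $h_j/(2\kappa+2)$ for $i=j$, and to $0$ for $i\ne j$.

Moreover $D_o\to\sum_ih_ih_i^\T$. The $h_i$ take two orthogonal values, and both occur because $m\ge2$. So this limit is positive definite, and $h_j$ is an eigenvector of it with some eigenvalue $m_j>0$. It follows that
\[
\epsilon_j\,\varphi(\epsilon_j^2)\longrightarrow\frac{e_1^\T h_j}{2(\kappa+1)m_j}=\frac{(-1)^j}{2\sqrt2\,(\kappa+1)m_j}.
\]
For large $R$, the function $\varphi$ thus alternates in sign on $\epsilon_1^2>\dots>\epsilon_m^2$, which gives $m-1$ zeros. One more lies above $\epsilon_1^2$, because $\varphi(\epsilon_1^2)<0$ and $\varphi(s)\to+\infty$ as $s\to\infty$.
\end{proof}

Consequently, if $d/\delta\to0$ and $\delta/n\to0$, the largest possible number of unstable eigenvalues is $(1+o(1))n$, out of $dn$ eigenvalues in total.

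\subsection{Examples}

The unstable example of \citet[Fig.~1(a)]{SZZ23} has one cycle of length three and one of length four, and they intersect. So $\rho^4=\rho+1$ and $\rho\approx1.2207$. By Theorem~\ref{thm:bound}, $\re\lambda>-0.306$ for this graph, for all positions and in all dimensions.

Without general position, the extreme point of $\Omega_2$ is attained. The sides and long diagonals of a regular hexagon form three parallel classes, and each class matches the even vertices with the odd ones. Let $v_1,v_2,v_3$ be unit normals of the classes, chosen with zero sum. At each vertex $q$ place three agents $(k,q)$, $k=1,2,3$. For each $l\ne k$, let $(k,q)$ see $(l,q')$, where $q'$ is matched with $q$ in class $l$. Put $x_{(k,q)}=\sigma v_k$, with $\sigma=1$ at even vertices and $\sigma=-1$ at odd ones. Then
\[
(\LB x)_{(k,q)}=\sigma\sum_{l\ne k}v_lv_l^\T(v_k+v_l)=\frac\sigma2\sum_{l\ne k}v_l=-\frac12\,x_{(k,q)} .
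\]
Here $\rho=\Delta=2$, so the bound $\re\lambda\ge-\rho/4$ holds with equality. Now replace every agent by $m$ copies, each of which sees all copies of the original neighbors. This gives $n=18m$ agents and the eigenvalue $-m/2=-n/36$. Since always $\re\lambda\ge-(n-1)/4$, the worst growth rate without a degree bound is of order $n$.

Our last example shows that, in the plane, instability needs no special positions if the graph may be chosen.

\begin{proposition}
Let $p$ be a planar configuration of $n\ge4$ agents in general position, other than the four vertices of a rectangle. There is a graph $\G$ with out-degrees at most two such that $\G(p)$ is bearing equivalent and $\LB$ has a negative eigenvalue.
\end{proposition}

\begin{proof}
Three points extend to at most one rectangle, so some four agents do not form a rectangle. Their convex hull has an acute angle. Call its vertex $3$, its two neighbors on the hull $1$ and $4$, and the remaining agent $2$. The rays from $p_3$ to $p_2$ and to $p_4$ make angles $0<\alpha<\beta<\pi/2$ with the ray from $p_3$ to $p_1$, on the same side of it.

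Take the edges $(1,2),(2,3),(3,1),(1,4),(2,4)$, which form a relabelling of Fig.~1(b) of \citet{SZZ23}. Let all further agents see $1$ and $2$. The normals of the edges leaving any agent are linearly independent, so $\Null(\LB)=\Null(\RB)$. The underlying graph consists of nondegenerate triangles sharing the edge $\{1,2\}$. Hence the formation is bearing equivalent.

For $s\ge0$ put $x_4=0$, $x_3=v_{31}$, $x_2=(D_2+sI)^{-1}P_{23}x_3$ and $x_1=(D_1+sI)^{-1}P_{12}x_2$. Let $h(s)=v_{31}^\T x_1$. If $h(s)=1+s$, then $-s$ is an eigenvalue of the four-agent formation, and hence of the block triangular matrix $\LB$. At $s=0$ we have $x_i=\sigma(p_i-p_4)$ for $i=1,2$, where $\sigma=v_{23}^\T v_{31}/v_{23}^\T(p_3-p_4)$. Therefore
\[
h(0)=\sigma\,v_{31}^\T(p_3-p_4)=\frac{\cos\alpha\sin\beta}{\sin(\beta-\alpha)}>1 .
\]
Since $h(s)\to0$ as $s\to\infty$, the equation $h(s)=1+s$ has a positive solution.
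\end{proof}

\section{Conclusion}\label{sec:con}

We have measured how far directed bearing Laplacians can be from stability. For out-degrees at most $\Delta$, with $\Delta\ge2$, the closure of the set of their eigenvalues is the region \eqref{eq:shape}, except for odd $\Delta$ in the plane, where Theorem~\ref{thm:odd} gives a smaller region. In both cases, bearing equivalent formations that become acyclic after the deletion of one edge already give the same closure. The number of unstable eigenvalues is at most $n+(d-1)n/(\delta+1)$ for out-degrees at least $\delta$, and it can be close to $n$.

Two questions remain. When $\Delta<d$, we have not determined which boundary points of $\Omega_\Delta$ are attained in general position. Also, the formations of Proposition~\ref{prop:grow} are large, and the eigenvalue region for a fixed number of agents is not known.

\end{document}
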